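\documentclass{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{result}{Result}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Xs}{\mathcal{X}^\star}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ad}{\operatorname{ad}}

\begin{document}

\title{Global Minimization by Control-Based Lagrangian Flows\\ Without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when control of the Lagrange multipliers can reach the \emph{global} minimizer of a non-convex equality-constrained problem. Existing guarantees require convexity, at least on the constraint manifold. We show that generically no such property is needed once there are two constraints. For proper, regular constraint maps with bounded second derivatives, we characterize those for which every admissible objective can be globally minimized. The condition never holds with one constraint and holds generically with two or more. Whenever it holds, one tuning-free controller that measures only the constraint violation succeeds for all objectives and initial states, outside a fixed set of times of finite length. We then show that a \emph{linear} law with additive noise, followed by proportional-integral control, converges exponentially to a global minimizer with probability as close to one as desired. For generic quadratic constraints, this law also measures only the constraint violation.
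\end{abstract}

\section{Introduction}\label{sec:in}

Resource allocation, learning and identification lead to equality-constrained problems with many local minima. A classical way to treat the constraints is to let the variables descend the Lagrangian while the multipliers react to the constraint violation~\cite{ahu}. Cerone et al.~\cite{cmo} turned this into a control problem. The descent dynamics is the plant, the multipliers are its input, and the violation is its output. Proportional-integral (PI) control and feedback linearization (FL) are two possible designs; see also~\cite{pid}.

The available guarantees are of two kinds. For general non-convex problems, these dynamics and the related augmented Lagrangian methods approach first-order points~\cite{zhang,liu}. Convergence to the global minimizer is known under convexity~\cite{cmo} and, by the recent work of Pirrera et al.~\cite{source}, under strong convexity on the constraint manifold. For PI and FL, some hypothesis on the landscape is unavoidable, because at high gain every nondegenerate local minimizer is an attractor~\cite{cmo,ramirez}. The normal form used in~\cite{source} suggests that all multiplier controllers share this limit, since in it the input does not enter the motion along the manifold.

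We show that they do not. With two or more constraints, that normal form generically does not exist. The constraint gradients fail to commute, and their Lie brackets let the multipliers move the state along the manifold. Moreover, the output reveals the derivatives of the objective in exactly the directions in which the input acts. We draw three conclusions.
\begin{enumerate}
\item Whether multiplier control can globally minimize every objective is decided by one geometric condition on the constraints. If inputs designed with full knowledge of the problem can do so, then so can one fixed output feedback that knows only the number of constraints (Theorem~\ref{th:char}).
\item A linear law with additive noise is enough when the constraint gradients are bracket generating. Its number of sampling cycles is governed by the energy barriers of the problem (Theorem~\ref{th:lin}). On a compact connected constraint manifold, it can keep the violation arbitrarily small throughout (Corollary~\ref{cor:tube}).
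\item The required conditions hold for almost every perturbation of any two smooth constraints, and for almost every pair of quadratic ones (Propositions~\ref{pr:gen} and~\ref{pr:quad}).
\end{enumerate}
These results concern what the framework can achieve. The controllers use large, brief inputs, and we make no claim of numerical efficiency.

Several ingredients are classical. Motion along brackets goes back to Chow~\cite{chow}, its genericity for arbitrary vector fields to Lobry~\cite{lobry}, and universal control by dense search to M{\aa}rtensson~\cite{martensson}. Extremum seeking also exploits brackets~\cite{durr}, but it measures the objective. Controlled gradient flows with an additive input are studied in~\cite{godeme} for quadratic objectives, and global optimization by a fully actuated drift in~\cite{tadmor}. The closest precursors of our second result are the hypoelliptic annealing of Baudoin, Hairer and Teichmann~\cite{bht} and the random walks of Lebeau and Michel~\cite{lm}. To our knowledge, it was not known that arbitrary non-convex objectives can be globally minimized through the multiplier channel alone.

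\subsubsection*{Outline}
Section~\ref{sec:ps} states the problem. Sections~\ref{sec:search} and~\ref{sec:lin} analyze the two controllers. Section~\ref{sec:com} discusses near-feasibility and limitations, Section~\ref{sec:ex} gives an example, and Section~\ref{sec:con} concludes. The Appendix proves genericity.

\subsubsection*{Notation}
Smooth means $C^\infty$, and $\norm{\cdot}$ is the Euclidean norm. For $h:\R^n\to\R^m$, the matrix $\nabla h\in\R^{n\times m}$ has columns $\nabla h_i$ and transpose $\nabla^\top h$, and $\Delta h\in\R^m$ is the vector of Laplacians. The letter $C$ denotes positive constants that may change from line to line.

\section{Problem statement and Background}\label{sec:ps}

Let $f:\R^n\to\R$ and $h:\R^n\to\R^m$ be smooth, with $n\ge2$. We consider the problem
\begin{equation}\label{eq:opt}
\min_{x\in\R^n} f(x)\qquad\text{s.t.}\quad h(x)=0,
\end{equation}
with feasible set $\Omega$, optimal value $f^\star$ and set of global minimizers $\Xs$. The plant of~\cite{cmo} is
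\begin{equation}\label{eq:plant}
\dot x=-\nabla f(x)-\nabla h(x)\lambda,\qquad y=h(x).
\end{equation}
Under $\lambda=\rho y$, it is the gradient flow of $F_\rho\doteq f+\frac\rho2\norm h^2$.

\begin{assumption}\label{as:coer}
$\Omega$ is nonempty, and $F_{\rho_0}$ has compact sublevel sets for some $\rho_0\ge0$.
\end{assumption}

For exponential convergence we add a condition at the global minimizers only.

\begin{assumption}\label{as:nd}
At each $x^\star\in\Xs$, the matrix $\nabla h(x^\star)$ has rank $m$, and the Hessian of $f+\lambda^{\star\top}h$ is positive definite on $\ker\nabla^\top h(x^\star)$. Here $\lambda^\star$ is the Lagrange multiplier of $x^\star$.
\end{assumption}

Under both assumptions $\Xs$ is finite. The PI law is
\begin{equation}\label{eq:pi}
\lambda=k_py+k_iz,\qquad \dot z=y .
\end{equation}

\begin{result}[Local stability; see \cite{bertsekas,ramirez}]\label{res:loc}
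Under Assumptions~\ref{as:coer} and~\ref{as:nd}, if $k_p$ is large enough and $k_i>0$, then each $(x^\star,\lambda^\star/k_i)$ with $x^\star\in\Xs$ is a locally exponentially stable equilibrium of \eqref{eq:plant}, \eqref{eq:pi}.
\end{result}

Indeed, the Hessian $A$ of $F_{k_p}+\lambda^{\star\top}h$ at $x^\star$ is positive definite for large $k_p$. An eigenvalue $\zeta$ of the linearization with eigenvector $(v,v')$ satisfies $\operatorname{Re}\zeta\,(\norm v^2+k_i\norm{v'}^2)=-v^*Av$, and $v\neq0$ by the rank condition.

We fix such gains, and call $\mathcal N$ the union of the basins of these equilibria, an open set. To \emph{hand over to PI} at time $T$ means to apply \eqref{eq:pi} for $t\ge T$, with $k_iz(T)=\rho y(T)$. This gives exponential convergence to a global minimizer and its multiplier whenever $x(T)$ lies in the open set
\[
O_\rho\doteq\{x:\ (x,\rho h(x)/k_i)\in\mathcal N\}.
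\]

\begin{lemma}\label{le:hand}
Under Assumption~\ref{as:coer}, the minimizers of $F_\rho$ approach $\Xs$ as $\rho\to\infty$. If Assumption~\ref{as:nd} also holds, they lie in $O_\rho$ for all large $\rho$.
\end{lemma}

\begin{proof}
A minimizer $x_\rho$ satisfies $F_{\rho_0}(x_\rho)+\frac12(\rho-\rho_0)\norm{h(x_\rho)}^2\le f^\star$. Hence the $x_\rho$ are bounded and their cluster points lie in $\Xs$. Along a sequence with $x_\rho\to x^\star$, the identity $\nabla f(x_\rho)+\nabla h(x_\rho)\,\rho h(x_\rho)=0$ and the rank condition give $\rho h(x_\rho)\to\lambda^\star$.
\end{proof}

We now describe the motions that the input can produce. Given smooth vector fields $Y_1,\dots,Y_m$ and a \emph{letter} $u\in\R^m$, let $Y_u=\sum_iu_iY_i$, and let $\psi_u$ be the time-one map of $Y_u$. For a \emph{word} $w=(u^1,\dots,u^l)$, set
\[
E(w,x)=\psi_{u^l}\circ\dots\circ\psi_{u^1}(x),\qquad w^{-1}=(-u^l,\dots,-u^1).
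\]
The \emph{path} of $w$ from $x$ is the concatenation of the corresponding integral curves. The \emph{orbit} of $x$ is the set of all points $E(w,x)$. The fields are \emph{bracket generating} if, together with their iterated Lie brackets, they span the whole space at each point. Unless stated otherwise, the fields are $X_i\doteq\nabla h_i$.

\begin{remark}\label{rem:nf}
The analysis of \cite{source} uses coordinates $(h,q)$ with $\nabla^\top q\,\nabla h=0$. When these exist, an objective $f=g\circ q$ is nonincreasing along \eqref{eq:plant} for every input, so no controller can leave a well of $g$. However, their existence is a hypothesis, not a consequence of the rank condition. It forces $[X_i,X_j]$ to lie in the range of $\nabla h$. For $h=(x_2-x_1^2/2,\ x_3-x_1)$ on $\R^3$, we have $\nabla^\top h\nabla h\succeq I$, but $X_1$, $X_2$ and $[X_1,X_2]=-e_1$ are independent everywhere.
\end{remark}

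\section{Convergence analysis of the search dynamics}\label{sec:search}

This section characterizes the constraints for which every objective can be globally minimized, within the following class.

\begin{assumption}\label{as:h}
The Hessians of the $h_i$ are bounded, $\norm{h(x)}\to\infty$ as $\norm x\to\infty$, $\Omega$ is nonempty, and $\nabla h$ has rank $m$ on $\Omega$.
\end{assumption}

We call $f$ \emph{admissible} if its Hessian is bounded and Assumption~\ref{as:coer} holds. The controller rests on two identities:
\begin{equation}\label{eq:key}
\dot y=-\nabla^\top h\,\nabla f\quad\text{when }\lambda=0,
\qquad
f(\psi_u(x))-f(x)=\int_0^1u^\top(\nabla^\top h\,\nabla f)(\psi_{tu}(x))\,dt .
\end{equation}
Together, they allow the change of $f$ along any word to be computed from the output.

Fix integers $k,L$ and a weight $\rho\ge1$. To \emph{play} a letter $u$, repeat the following two steps $L$ times.
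\begin{enumerate}
\item Apply $\lambda=0$ for a time $L^{-2}$, and record the slope $d$, which is the increment of $y$ multiplied by $L^2$.
\item Apply $\lambda=-Lu$ for a time $L^{-2}$.
\end{enumerate}
A word is played letter by letter. Its \emph{score} is the sum of all the numbers $-u^\top d/L$ so obtained, plus the final value of $\frac\rho2\norm y^2$.

Let $W_k$ be the set of words with $k$ letters, each in $k^{-1}\mathbb Z^m$ and of norm at most $1$. A \emph{round} plays $w$ and then $w^{-1}$ for each $w\in W_k$, and finally plays a word of $W_k$ that had the lowest score. It contains $P_k\doteq k(2|W_k|+1)\ge3^k$ letters and lasts a time $2P_k/L$.

\begin{lemma}\label{le:round}
Let $f$ and $h$ have bounded Hessians, and let $L\ge2P_k$. A round started at $x$ ends at a point $x^+$ with $1+\norm{x^+}\le e^{CP_k}(1+\norm x)$ and
\begin{equation}\label{eq:round}
F_\rho(x^+)\le\min_{w\in W_k}F_\rho(E(w,x))+\rho(1+\norm x)^4e^{CP_k}/L ,
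\end{equation}
where $C$ depends only on $f$ and $h$.
\end{lemma}

\begin{proof}
Let $\hat x$ solve $\dot{\hat x}=-\nabla h(\hat x)\lambda$ with the same input and initial state. It follows the paths of the words exactly, and returns to $x$ after each pair $w,w^{-1}$. The input has $L^1$ norm at most $P_k$, and the round lasts $2P_k/L\le1$. By Gronwall's inequality, with $\Gamma=e^{CP_k}(1+\norm x)$,
\[
1+\norm{x(t)}\le\Gamma,\qquad 1+\norm{\hat x(t)}\le\Gamma,\qquad \norm{x(t)-\hat x(t)}\le\Gamma/L ,
\]
and $\hat x$ moves by at most $\Gamma/L$ in each repetition. On the ball of radius $\Gamma$, the map $\nabla^\top h\nabla f$ is $C\Gamma$-Lipschitz, while $F_\rho$ and $\rho\norm h^2$ are $C\rho\Gamma^3$-Lipschitz. By \eqref{eq:key}, the sum in the score is a perturbed Riemann sum for $f(E(w,x))-f(x)$. The score of $w$ therefore differs from $F_\rho(E(w,x))-f(x)$ by at most $Ck\rho\Gamma^4/L$. For the selected word, $F_\rho(x^+)$ differs from $F_\rho(E(w,x))$ by at most $C\rho\Gamma^4/L$. Enlarging $C$ gives \eqref{eq:round}.
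\end{proof}

The \emph{tuning-free law} is defined as follows. For $k=1,2,\dots$, perform a round with $\rho=k$ and $L=\lceil e^{P_k^2}\rceil$, and then apply $\lambda=ky$ for one unit of time. This law reads only $y$ and depends only on $m$. Its rounds occupy a fixed set of times $\mathcal T$ of total length less than $1$.

\begin{theorem}[Characterization]\label{th:char}
Under Assumption~\ref{as:h}, the following statements are equivalent.
\begin{enumerate}
\item[(i)] The closure of every orbit of $\nabla h_1,\dots,\nabla h_m$ contains $\Omega$.
\item[(ii)] For every admissible $f$ and every $x(0)\in\R^n$, some locally integrable input gives $\liminf_{t\to\infty}\dist(x(t),\Xs)=0$.
\item[(iii)] For every admissible $f$ and every $x(0)\in\R^n$, the tuning-free law gives $\dist(x(t),\Xs)\to0$ as $t\to\infty$, $t\notin\mathcal T$.
\item[(iv)] Let $f$ be admissible and satisfy Assumption~\ref{as:nd}, and let $K$ be compact. If $\rho$, then $k$, then $L$ are chosen large enough, one round followed by the handover to PI makes $(x,\lambda)$ converge exponentially to a pair $(x^\star,\lambda^\star)$ with $x^\star\in\Xs$, for every $x(0)\in K$.
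\end{enumerate}
Statement (i) is false if $m=1$. It is true if the $\nabla h_i$ are bracket generating, which is the generic case for $m\ge2$.
\end{theorem}

\begin{proof}
\emph{If (i) fails, so do (ii)--(iv).} Let $S$ be an orbit closure that misses a point $p\in\Omega$. Take $f\le0$ smooth, supported in a closed ball around $p$ disjoint from $S$, with a unique and nondegenerate minimum at $p$. Then $f$ is admissible, Assumption~\ref{as:nd} holds, and $\Xs=\{p\}$. Solutions of $\dot x=-\nabla h(x)\lambda$ that start in $S$ remain in $S$. This is clear for piecewise constant inputs, and follows for all inputs by $L^1$ approximation. Since $\nabla f=0$ on $S$, these are also the solutions of \eqref{eq:plant}. No input brings them near $p$.

It is clear that (iii) implies (ii). We now assume (i).

\emph{Proof of (iii).} Let $x_k$ and $x_k^+$ be the states at the start and end of round $k$. Let $e_k$ be the corresponding error term in \eqref{eq:round}.

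We first show that $\sum e_k<\infty$. While $\lambda=ky$, the function $V=1+\frac12\norm x^2+\frac k2\norm h^2$ satisfies
\[
\dot V=-(x+k\nabla h\,h)^\top(\nabla f+k\nabla h\,h)\le\norm x\norm{\nabla f}+\tfrac14(\norm x+\norm{\nabla f})^2\le CV,
\]
with $C$ independent of $k$. So the solution exists, and $(1+\norm{x_{k+1}})^2\le Ck(1+\norm{x_k^+})^4$. With Lemma~\ref{le:round}, this gives
\[
\log(1+\norm{x_{k+1}})\le2\log(1+\norm{x_k})+CP_k .
\]
Hence $\log(1+\norm{x_k})\le C2^kP_k$ and $e_k\le\exp(C2^kP_k-P_k^2)$, where $C$ now depends on $x(0)$. This is summable because $P_k\ge3^k$.

Next, we show that $(x_k)$ is bounded. Add a constant to $f$ so that $F_{\rho_0}\ge0$. For $k>\rho_0$, the function $F_k/(k-\rho_0)=\frac12\norm h^2+F_{\rho_0}/(k-\rho_0)$ is then nonincreasing in $k$. The zero word belongs to $W_k$, and the law $\lambda=ky$ does not increase $F_k$. Thus $\alpha_k=F_k(x_k)/(k-\rho_0)$ satisfies $\alpha_{k+1}\le\alpha_k+e_k/(k-\rho_0)$. It follows that $\norm{h(x_k)}^2\le2\alpha_k$ is bounded, so all $x_k$ lie in a compact set $K$.

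Now fix $\epsilon>0$ and $x^\star\in\Xs$. The derivative of $v\mapsto h(\psi_v(x^\star))$ at $0$ is the invertible matrix $\nabla^\top h\nabla h$. By the implicit function theorem, each $p$ in an open neighborhood $O$ of $x^\star$ admits a letter $v$ with
\[
\norm v\le\tfrac12,\qquad \psi_v(p)\in\Omega,\qquad f(\psi_v(p))\le f^\star+\epsilon .
\]
By (i), continuity and compactness, there is a finite list of words such that each point of $K$ is sent into $O$ by one of them. Splitting letters, we may assume that all their letters have norm at most $\frac12$. Take the word that serves $x_k$, append $v$, round the letters to $k^{-1}\mathbb Z^m$, and pad with zeros. For large $k$ this gives a word of $W_k$. Its endpoint lies within $C/k$ of a feasible point where $f\le f^\star+\epsilon$, with $C$ independent of $k$. By \eqref{eq:round},
\[
F_k(x_k^+)\le f^\star+\epsilon+C/k+e_k .
\]
Therefore $\limsup_kF_k(x(t_k))\le f^\star$ for any times $t_k$ between rounds $k$ and $k+1$. As in Lemma~\ref{le:hand}, the points $x(t_k)$ are bounded and cluster only in $\Xs$. This proves (iii).

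\emph{Proof of (iv).} Orbit closures are invariant under all $\psi_v$. The map $(p,v)\mapsto\psi_v(p)$ from $\Omega\times\R^m$ to $\R^n$ is a local diffeomorphism at $v=0$. So all orbit closures contain a common neighborhood of $\Omega$. By Lemma~\ref{le:hand}, for large $\rho$ the minimizers of $F_\rho$ lie in this neighborhood and in $O_\rho$. Choose $\gamma>0$ with $\{F_\rho<\min F_\rho+3\gamma\}\subset O_\rho$. A finite list of words sends each point of $K$ into $\{F_\rho<\min F_\rho+\gamma\}$. For large $k$, rounding these words into $W_k$ costs at most $\gamma$. For large $L$, the error in \eqref{eq:round} is at most $\gamma$. Hence $x^+\in O_\rho$.

\emph{Last assertions.} If $m=1$, an orbit is one trajectory of $\nabla h$, and meets $\Omega$ at most once. Any trajectory that passes near $p\in\Omega$ crosses $\Omega$ near $p$. So an orbit closure contains at most one point of $\Omega$, whereas $\dim\Omega=n-1\ge1$. For bracket generating fields, every orbit is $\R^n$ by Chow's theorem (Lemma~\ref{le:rank}(b) below). Genericity is Proposition~\ref{pr:gen}.
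\end{proof}

Statement (iv) is a semi-global counterpart of the PI theorem of~\cite{source}, with no convexity of any kind. The feasible set may be disconnected, and $\nabla h$ may lose rank away from $\Omega$. The PI gains need only be locally stabilizing. In contrast to~\cite{zhang}, the limit is a global minimizer, and the controller evaluates neither $\nabla f$ nor $\nabla h$.

\section{Convergence analysis of the linear dynamics}\label{sec:lin}

The search dynamics enumerates words and compares their scores. We now show that neither operation is necessary. Assumption~\ref{as:h} is replaced by the following one, and no bound on the derivatives is required.

\begin{assumption}\label{as:lie}
One of the following conditions holds.
\begin{enumerate}
\item[(a)] The fields $\nabla h_1,\dots,\nabla h_m$ are bracket generating on $\R^n$.
\item[(b)] Their brackets of length at least two span $\R^n$ at each point, and $\Delta h$ is constant.
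\end{enumerate}
\end{assumption}

For $m\ge2$, case (a) is generic among smooth constraints and case (b) is generic among quadratic ones; see the Appendix. Set $\nu=n$ in case (a) and $\nu=n+m$ in case (b).

Let $\xi_0,\xi_1,\dots$ be independent standard Gaussian vectors in $\R^m$, and let $t_k=2k\delta$. During cycle $k\ge0$, the \emph{linear law} is
\begin{subequations}\label{eq:lin}
\begin{align}
\lambda(t)&=\begin{cases}\rho y(t),&t_k\le t<t_k+\delta,\\ \rho y(t)-u_k/\delta,&t_k+\delta\le t<t_{k+1},\end{cases}
\qquad d_k=\frac{y(t_k+\delta)-y(t_k)}{\delta},\\
u_k&=\begin{cases}\sigma\xi_k,&k<\nu,\\
s\beta d_k+s\,\Delta h(x(t_k))+\sqrt{2s}\,\xi_k,&k\ge\nu,\text{ case (a)},\\
s\beta(d_k-\theta_k)+\sqrt{2s}\,\xi_k,&k\ge\nu,\text{ case (b)},\end{cases}
\qquad\theta_k=\sum_{j<k}u_j .
\end{align}
\end{subequations}
It runs until $T=t_{\nu+J}$, where $J$ is drawn beforehand, independently of the noise, from the binomial law with parameters $(N,\frac12)$. Thus \eqref{eq:lin} is a proportional controller with a sampled derivative term of negative gain and additive noise. In case (b), it measures nothing but $y$.

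For a function $G$ on a connected open set, let $H(p,p')$ be the infimum of $\max G$ over paths from $p$ to $p'$. The \emph{critical depth} of $G$~\cite{hks} is
\[
c^\star(G)=\sup_{p,p'}\,[H(p,p')-G(p)-G(p')]+\min G\in[0,\infty].
\]

\begin{theorem}[Linear law]\label{th:lin}
Let Assumptions~\ref{as:coer} and~\ref{as:lie} hold. Fix a compact set $K$, a number $\epsilon\in(0,1)$, a gain $\rho>\rho_0$, and an open set $O$ containing the minimizers of $F_\rho$. There exist $\sigma>0$ and a finite $c\in[0,c^\star(F_\rho)]$ with the following property. Let $\kappa>c$ and
\begin{equation}\label{eq:tune}
s=\beta^{-6}e^{-2\kappa\beta},\qquad N=\lceil\beta^6e^{3\kappa\beta}\rceil .
\end{equation}
If $\beta$ is large enough, and then $\delta$ is small enough, the law \eqref{eq:lin} gives $\mathbb P(x(T)\in O)\ge1-\epsilon$ for every $x(0)\in K$.

In particular, let Assumption~\ref{as:nd} also hold, take $\rho$ large and $O=O_\rho$, and hand over to PI at time $T$. Then, with probability at least $1-\epsilon$, the pair $(x,\lambda)$ converges exponentially to $(x^\star,\lambda^\star)$ for some $x^\star\in\Xs$.
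\end{theorem}

The proof uses three lemmas. In all of them, $Y_1,\dots,Y_m$ are bracket generating on a connected open set $V\subset\R^\nu$, and only words whose paths stay in $V$ are considered. We call $w$ \emph{regular} at $x$ if $\partial_wE(w,x)$ has rank $\nu$.

At a regular word, write $w=(w',w'')$, where $w'$ consists of $\nu$ coordinates with an invertible minor. Then $(w,x)\mapsto(E(w,x),w'',x)$ is a local diffeomorphism, and a change of variables gives the following fact.
\begin{itemize}
\item[$(*)$] If $\bar w$ is regular at $\bar x$ and $U$ is a small box around $\bar w$, then the image of Lebesgue measure on $U$ under $E(\cdot,x)$ has a density. Uniformly for $x$ near $\bar x$, this density is bounded above everywhere, and bounded away from zero on a fixed neighborhood of $E(\bar w,\bar x)$.
\end{itemize}

\begin{lemma}[Regular words]\label{le:rank}
(a) For every $x\in V$, almost every word with $\nu$ letters is regular at $x$.
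(b) For all $p,p'\in V$, some word $w$ regular at $p$ satisfies $E(w,p)=p'$.
\end{lemma}

\begin{proof}
We begin with an argument of Derridj~\cite{derridj}. Let $S$ be a submanifold of dimension less than $\nu$, and let $S_0$ be the set of its points at which all $Y_i$ are tangent to $S$. We claim that $S_0$ is null in $S$. If a smooth function $g$ vanishes almost everywhere on $S_0$, so does $d(g|_S)$, because $\{g=0,\ d(g|_S)\ne0\}$ is a hypersurface of $S$. Hence $Y_ig=0$ almost everywhere on $S_0$. By iteration, every bracket annihilates $g$ almost everywhere on $S_0$. Locally we can take $g=0$ on $S$ with $dg\ne0$, and the claim follows.

(a) We show by induction on $k\le\nu$ that $\partial_wE$ has rank at least $k$ for almost every word with $k$ letters. The case $k=0$ is trivial. Let $k<\nu$. Near a word of rank at least $k$, some $k$ coordinates parametrize a $k$-dimensional submanifold when the others are frozen. Let $\Sigma$ be its tangent space at $p=E(w,x)$. By the claim and Fubini's theorem, for almost every $w$ some $Y_i(p)$ lies outside $\Sigma$. Then $Y_v(p)\notin\Sigma$ for almost every letter $v$. At the longer word $(w,v)$, the range of the derivative contains $\partial_x\psi_v\,\Sigma$ and the vector
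\[
\tfrac{d}{dt}\psi_{tv}(p)\big|_{t=1}=\partial_x\psi_v\,Y_v(p).
\]
So the rank is at least $k+1$.

(b) Take a small word $w_0$ regular at $p$. Then $w_0$ followed by $w_0^{-1}$ is a regular loop at $p$, so the orbit of $p$ contains a neighborhood of $p$. Orbits are thus open, and they partition the connected set $V$. So there is only one. Prefixing the loop to a word from $p$ to $p'$ makes that word regular.
\end{proof}

The next lemma is a discrete Poincar\'e inequality, proved by a path argument in the spirit of~\cite{lanconelli}.

\begin{lemma}\label{le:poin}
For all $p,p'\in V$, there exist neighborhoods $A$ of $p$ and $A'$ of $p'$, a compact set $V_0\subset V$, and a constant $C$ with the following property. For all small $r>0$ and all bounded Borel $g:V\to\R$,
\[
\int_A\int_{A'}(g(x)-g(x'))^2\,dx'dx\le\frac{C}{r^{m+2}}\int_{V_0}\int_{\norm v\le r}(g(\psi_v(x))-g(x))^2\,dv\,dx .
\]
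\end{lemma}

\begin{proof}
Take the word of Lemma~\ref{le:rank}(b), with $l$ letters. By $(*)$, for suitable $A$, $A'$ and $U$, the left side is at most
\[
C\int_U\int_A(g(E(w,x))-g(x))^2\,dx\,dw,
\]
and all the paths involved lie in a compact set $V_0\subset V$. Let $\bar r\ge1$ bound the norms of the letters on $U$, and put $Q=\lceil\bar r/r\rceil$. Split each letter $u$ into $Q$ copies of $u/Q$. By the Cauchy--Schwarz inequality, the integrand is at most $lQ$ times a sum of $lQ$ terms $(g(\psi_{u/Q}(\tilde x))-g(\tilde x))^2$, where $\tilde x$ is an intermediate point of the path. For fixed $w$, the map $x\mapsto\tilde x$ is a diffeomorphism into $V_0$, with Jacobian bounded below independently of $Q$. Change variables to $\tilde x$ and then to $v=u/Q$. Each term contributes at most $CQ^m$ times the integral on the right. The total factor is $CQ^{m+2}\le Cr^{-m-2}$.
\end{proof}

We now study the limit of the closed loop as $\delta\to0$. Let $G:V\to\R$ be smooth, with compact sublevel sets and $\min G=0$. Let $\mu:V\to(0,\infty)$ be smooth, and put $b_i=-\beta Y_iG+\operatorname{div}(\mu Y_i)/\mu$. Consider the chain
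\begin{equation}\label{eq:chain}
x_{k+1}=\psi_{u_k}(x_k),\qquad u_k=\sigma\xi_k\ \ (k<\nu),\qquad u_k=s\,b(x_k)+\sqrt{2s}\,\xi_k\ \ (k\ge\nu).
\end{equation}
Given a compact set $K\subset V$, define
\begin{equation}\label{eq:levels}
a=1+\max_KG,\quad\Lambda=\{G\le2a+1\},\quad B=\sup_{\Lambda\times\Lambda}H,\quad
c=\sup_{p,p'\in\Lambda}[H(p,p')-G(p)-G(p')].
\end{equation}
The set $\Lambda$ lies in a compact path-connected subset of $V$, so $B<\infty$. Moreover $0\le c\le\min\{B,c^\star(G)\}$.

\begin{lemma}\label{le:chain}
Let $\epsilon\in(0,1)$, and let $O$ be an open set containing the minimizers of $G$. There is $\sigma>0$ with the following property. Let $\kappa>c$ and $M=B+a+3\kappa+3$, and use \eqref{eq:tune}. For all large $\beta$ and all $x_0\in K$, with probability at least $1-\epsilon$, the first $\nu+N$ letters of \eqref{eq:chain} have norm at most $1$, their path exists and stays in $\{G\le M+1\}$, and $x_{\nu+J}\in O$.
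\end{lemma}

\begin{proof}
We combine the barrier estimate of~\cite{hks} with a weak Poincar\'e inequality~\cite{rw} and a coupling to a Metropolis chain~\cite{brve}. Constants do not depend on $\beta$ or on $x_0\in K$.

\emph{Step 1: the first $\nu$ letters.} Choose $r_1\le1$ so that words with $\nu$ letters of norm less than $r_1$ keep $K$ inside $\{G\le a\}$. Choose $\sigma$ so that the initial word is of this kind with probability greater than $1-\epsilon/2$. For each $x_0$, Lemma~\ref{le:rank}(a) gives a compact set of such words, all regular at $x_0$, that has probability at least $1-\epsilon/2$. Cover it by finitely many boxes as in $(*)$. The same set of words serves a neighborhood of $x_0$, and $K$ is compact. Hence, conditionally on an event of probability at least $1-\epsilon/2$, the point $x_\nu$ has a density bounded by $C$ and supported in $\{G\le a\}$. We condition on this event.

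Let $D=\{G\le M\}$, and let $\pi$ be the probability measure $Z^{-1}e^{-\beta G}\mu\,dx$ on $D$. For each $\eta>0$ we have $C_\eta^{-1}e^{-\eta\beta}\le Z\le C$. In particular, $\pi(O)\to1$ as $\beta\to\infty$. The density $g_0$ of $x_\nu$ with respect to $\pi$ satisfies $\norm{g_0}_\infty\le CZe^{\beta a}$. Therefore
\begin{equation}\label{eq:tails}
\norm{g_0}_\infty\,\pi(G>M-1)\le Ce^{-(3\kappa+2)\beta},\qquad
\norm{g_0}_\infty^2\,\pi(D\setminus\Lambda)\le Ce^{-\beta}.
\end{equation}

\emph{Step 2: a reversible chain.} Choose $r_0\le1$ so that the path of any letter of norm at most $r_0$ from any point of $D$ exists and changes $G$ by at most $1$. The map $\iota(x,u)=(\psi_u(x),-u)$ is an involution of
\[
\mathcal A=\{(x,u):\ x\in D,\ \norm u\le r_0,\ \psi_u(x)\in D\}.
\]
Define
\[
j(x,u)=e^{-\beta G(x)}\mu(x)\,e^{-\norm{u-sb(x)}^2/4s},\qquad
R=\frac{j\circ\iota}{j}\,\det\partial_x\psi_u .
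\]
Let $\mathcal M$ be the Markov kernel that proposes the step \eqref{eq:chain}, accepts it with probability $\mathbf 1_{\mathcal A}\min\{1,R\}$, and otherwise stays at $x$. The measure $j\min\{1,R\}\,dx\,du$ on $\mathcal A$ is invariant under $\iota$. So $\mathcal M$ is reversible with respect to $\pi$; cf.~\cite{tierney}.

Write $x'=\psi_u(x)$. By Liouville's formula,
\[
\frac{e^{-\beta G(x')}\mu(x')}{e^{-\beta G(x)}\mu(x)}\det\partial_x\psi_u=\exp\int_0^1u^\top b(\psi_{tu}(x))\,dt .
\]
Expanding the Gaussian factors gives
\[
\log R=\int_0^1u^\top b(\psi_{tu}(x))\,dt-u^\top\frac{b(x)+b(x')}2-\frac s4\big(\norm{b(x')}^2-\norm{b(x)}^2\big).
\]
The first two terms form the error of the trapezoidal rule. On $\{G\le M+1\}$, the function $b$ and its first two derivatives are $O(\beta)$. Hence, on $\mathcal A$,
\begin{equation}\label{eq:R}
|\log R|\le C\big(\beta\norm u^3+s\beta^2\norm u\big).
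\end{equation}

For large $\beta$ we have $\norm{sb}\le\sqrt s\le r_0$ on $D$, so $\mathbb E\norm u^3\le Cs^{3/2}$. If $G(x)\le M-1$, then $(x,u)\in\mathcal A$ whenever $\norm u\le r_0$. By \eqref{eq:R} and Markov's inequality, the rejection probability at such $x$ is at most $C\beta^2s^{3/2}$. All the densities $\mathcal M^kg_0$ are bounded by $\norm{g_0}_\infty$. By \eqref{eq:tune} and \eqref{eq:tails}, the probability of a rejection within $N$ steps is therefore at most
\[
CN\big(\beta^2s^{3/2}+e^{-(3\kappa+2)\beta}\big)\le C(\beta^{-1}+\beta^6e^{-2\beta})\to0 .
\]
If there is no rejection, the two chains coincide, and the assertions on the letters and the path hold. It remains to locate the reversible chain after $J$ steps.

\emph{Step 3: a weak Poincar\'e inequality.} Let $\mathcal E(g)=\langle g,(I-\mathcal M)g\rangle_\pi$. If $G(x)\le M-1$ and $\norm u\le\sqrt s$, the proposal density is at least $C^{-1}s^{-m/2}$, and $R\ge\frac12$ by \eqref{eq:R}. So, for a compact set $V_0\subset\{G\le\ell\}$ with $\ell\le M-1$,
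\begin{equation}\label{eq:dir}
s^{-m/2}\int_{V_0}\int_{\norm u\le\sqrt s}(g(\psi_u(x))-g(x))^2\,du\,dx\le CZe^{\beta\ell}\mathcal E(g).
\end{equation}
Fix $\eta=\min\{1,(\kappa-c)/5\}$. For $p,p'\in\Lambda$, apply Lemma~\ref{le:poin} with $r=\sqrt s$ in the connected component of $\{G<H(p,p')+\eta\}$ that contains both points. Shrink the neighborhoods so that $G\ge G(p)-\eta$ on $A$ and $G\ge G(p')-\eta$ on $A'$. Since $H(p,p')+\eta\le M-1$, the estimate \eqref{eq:dir} and the lower bound on $Z$ give
\[
\int_{A\times A'}(g(x)-g(x'))^2\,d\pi\,d\pi\le\frac{C}{sZ}\,e^{\beta(H(p,p')-G(p)-G(p')+3\eta)}\mathcal E(g)\le\frac Cs\,e^{\beta(c+4\eta)}\mathcal E(g).
\]
Cover $\Lambda\times\Lambda$ by finitely many sets $A\times A'$, and use \eqref{eq:tails} on its complement. For $0\le g\le\norm{g_0}_\infty$, we obtain
\begin{equation}\label{eq:wp}
\Var_\pi g\le\alpha^{-1}\mathcal E(g)+Ce^{-\beta},\qquad\alpha=C^{-1}se^{-\beta(c+4\eta)}\le1 .
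\end{equation}

\emph{Step 4: mixing.} Let $g_k=(\frac{I+\mathcal M}2)^kg_0$. Then $g_N$ is the density of the reversible chain after $J$ steps. The self-adjoint operator $\frac{I+\mathcal M}2$ has spectrum in $[0,1]$, so $\Var_\pi g_{k+1}\le\Var_\pi g_k-\frac12\mathcal E(g_k)$. With \eqref{eq:wp}, this yields
\[
\Var_\pi g_N\le Ce^{\beta a-\alpha N/2}+Ce^{-\beta}.
\]
The right side tends to zero, because $\alpha N\ge C^{-1}e^{\eta\beta}$. The reversible chain thus ends in $O$ with probability at least $\pi(O)-(\Var_\pi g_N)^{1/2}\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lin}]
On each half-cycle, the plant is the gradient flow of $F_\rho-v^\top h$ for a constant vector $v$. This function has compact sublevel sets since $\rho>\rho_0$, so solutions exist on $[0,T]$.

Rescale each half-cycle to unit length, with time variable $\tau$. The first half becomes $dx/d\tau=-\delta\nabla F_\rho(x)$, and along it
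\[
d_k=-\int_0^1(\nabla^\top h\,\nabla F_\rho)(x(\tau))\,d\tau .
\]
The second half becomes $dx/d\tau=-\delta\nabla F_\rho(x)+\nabla h(x)u_k$. So one cycle depends smoothly on the state, on $\xi_k$ and on $\delta$, including at $\delta=0$. There it reduces to $x\mapsto\psi_{u_k}(x)$, with $d_k=-(X_iF_\rho(x))_{i=1}^m$.

In case (a), this limit is the chain \eqref{eq:chain} on $V=\R^n$, with $Y_i=X_i$, $\mu=1$ and $G=F_\rho-\min F_\rho$, since $\operatorname{div}X_i=\Delta h_i$.

In case (b), it is the chain \eqref{eq:chain} for the pair $(x,\theta)\in\R^{n+m}$, started in $K\times\{0\}$, with
\[
Y_i=(X_i,e_i),\qquad\mu=e^{-\theta^\top\Delta h},\qquad G=F_\rho(x)-\min F_\rho+\tfrac12\norm\theta^2 .
\]
Indeed, $\operatorname{div}(\mu Y_i)=0$ and $Y_iG=X_iF_\rho+\theta_i$. The unknown constant $\Delta h$ enters only through $\mu$, which the controller does not need. The brackets of the $Y_i$ of length at least two span $\R^n\times\{0\}$, so the $Y_i$ are bracket generating. Moreover $c^\star(G)\le c^\star(F_\rho)$, as one sees from paths that first bring $\theta$ to $0$, then move $x$, and then move $\theta$ to its final value.

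In both cases, apply Lemma~\ref{le:chain}, with $x$ required to end in a neighborhood of the minimizers of $F_\rho$ whose closure is a compact subset of $O$. Fix $\beta$. Consider the data $(x(0),\xi_0,\dots,\xi_{\nu+N-1})$ with $x(0)\in K$ for which all letters have norm at most $1$ and the path stays in $\{G\le M+1\}$. They form a compact set. On this set, the rescaled closed-loop path converges uniformly to that of the chain as $\delta\to0$. This proves the first assertion. The second follows from Lemma~\ref{le:hand}.
\end{proof}

On a compact manifold, the fully actuated Langevin diffusion at inverse temperature $\beta$ has relaxation time $e^{(c^\star+o(1))\beta}$~\cite{hks}. When $c^\star(F_\rho)$ is finite, any $\kappa>c^\star(F_\rho)$ is allowed in \eqref{eq:tune}. So the exponent of the number of cycles can be taken arbitrarily close to three times the classical one. We do not claim that the factor three is sharp. The annealing of~\cite{bht} runs on compact homogeneous spaces and is given the derivatives of the objective along the fields. The walks of~\cite{lm} are exactly reversible and use divergence-free fields. Here the fields are imposed by the constraints, and the descent term is synthesized from the output of a plant with an unknown drift.

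\section{Further comments}\label{sec:com}

First, escaping a local minimum does not require a large constraint violation. Under the rank condition, every exactly feasible trajectory of \eqref{eq:plant} obeys the zero dynamics, along which $f$ cannot increase. Nearly feasible trajectories are not so restricted.

\begin{corollary}\label{cor:tube}
Let $\Omega_0$ be a compact connected component of $\Omega$ on which $\nabla h$ has rank $m$ and the $\nabla h_i$ are bracket generating. For every smooth $f$ and every $\epsilon\in(0,1)$, the law \eqref{eq:lin}, case (a), can be tuned so that the following holds for each $x(0)\in\Omega_0$, with probability at least $1-\epsilon$. The state stays within $\epsilon$ of $\Omega_0$ on $[0,T]$, and $x(T)$ is within $\epsilon$ of a global minimizer of $f$ on $\Omega_0$.
\end{corollary}

\begin{proof}
For small $r$, the nearest-point projection onto $\Omega_0$ and the map $h$ identify a neighborhood $V$ of $\Omega_0$ with $\Omega_0\times\{\norm y<r\}$. We may assume that $V$ lies within $\epsilon$ of $\Omega_0$ and that the fields are bracket generating on $V$. Let $\chi:[0,r^2)\to\R$ be smooth and nondecreasing, vanish on $[0,r^2/4]$, and tend to infinity at $r^2$. Let $G$ be $F_\rho+\chi(\norm h^2)$ minus its minimum on $V$, and take $K=\Omega_0$.

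Let $\omega=\sup_Vf-\inf_Vf$. Then $G\le\omega$ on $\Omega_0$, and shrinking $y$ radially to $0$ raises $G$ by at most $\omega$. In \eqref{eq:levels} we thus have $a\le\omega+1$ and $B\le3\omega+3$. With $\kappa=B+1$, the level $M$ is bounded independently of $\rho$. On the other hand, $G\ge\rho r^2/8-\omega$ where $\norm h\ge r/2$. So, for large $\rho$, the term $\chi$ vanishes near $\{G\le M+1\}$, and the minimizers of $G$ are close to those of $f$ on $\Omega_0$. Lemma~\ref{le:chain} and the limit $\delta\to0$ conclude the proof as before.
\end{proof}

The corollary applies to the rotation group. There $x$ is a square matrix, and $h$ lists the entries of $x^\top x-I$ on and above the diagonal. The input fields are $x\mapsto xS$ with $S$ symmetric, and commutators of symmetric matrices span the skew-symmetric ones. Since $\Delta h$ is a known constant, only $y$ is measured.

Second, the exceptional times in Theorem~\ref{th:char}(iii) cannot be removed when $n-m\ge2$. Suppose that a deterministic causal output feedback achieves $\dist(x(t),\Xs)\to0$ for all admissible $f$. Run it on $f=\norm{x-p_0}^2$ with $p_0\in\Omega$. The closure of the trajectory consists of countably many rectifiable arcs and the point $p_0$. It therefore misses a closed ball around some point of $\Omega$. Subtracting a deep bump supported in this ball moves $\Xs$ into the ball and leaves the trajectory unchanged, a contradiction. So a deterministic controller must either keep probing, as in (iii), or be tuned to the problem, as in (iv).

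\section{Illustrative Example}\label{sec:ex}

Consider $n\ge3$ producers with private costs $f_i(x_i)$, a quadratic emission budget and a demand:
\[
\min\ \sum_if_i(x_i)\qquad\text{s.t.}\quad\tfrac12\sum_ia_ix_i^2=b_1,\qquad\sum_ix_i=b_2 .
\]
Let $a_i>0$ and $2b_1\sum_ia_i^{-1}>b_2^2$, so that Assumption~\ref{as:h} holds. The $f_i$ may be any smooth functions with bounded second derivatives, such as quadratics with sinusoidal ripples. A coordinator broadcasts two prices and observes the two aggregate imbalances. Each producer follows
\[
\dot x_i=-f_i'(x_i)-a_ix_i\lambda_1-\lambda_2 .
\]

If the $a_i$ are distinct, Proposition~\ref{pr:quad} gives Assumption~\ref{as:lie}(b), so Theorems~\ref{th:char} and~\ref{th:lin} both apply. The tuning-free law then reaches the global optimum, in the sense of Theorem~\ref{th:char}(iii), without knowing the costs, the coefficients, or the number of producers.

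If the $a_i$ are all equal, the orbit of $x$ lies in the span of $x$ and $(1,\dots,1)$, which meets $\Omega$ in at most two points. Statement (i) of Theorem~\ref{th:char} fails. For some admissible objective and initial state, no price signal then approaches the optimum.

\section{Conclusion}\label{sec:con}

Whether multiplier control can solve all non-convex problems globally is decided by the constraints. Within the class of Theorem~\ref{th:char}, one constraint never suffices and two generically do, and then the constraint violation is all that must be measured. Under a bracket condition, a linear law with noise also succeeds. Two questions remain open: whether the Laplacian term in \eqref{eq:lin} can be dropped for general constraints, and what can be achieved under a prescribed bound on the multipliers.

\appendix

\section{Sufficient conditions for Assumption~\ref{as:lie}}

Throughout, $m\ge2$ and $\ad_YW=[Y,W]=(\partial_xW)Y-(\partial_xY)W$. The first result adapts Lobry's theorem~\cite{lobry} to gradient fields.

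\begin{proposition}[Smooth constraints]\label{pr:gen}
Let $h$ be smooth. For almost every pair $(p_1,p_2)$ of polynomials of degree at most $2n$, the fields $Z_i=\nabla(h_i+e^{-\norm x^2}p_i)$, $i=1,2$, are bracket generating on $\R^n$.
\end{proposition}

\begin{proof}
At any point, the $2n$-jet of $e^{-\norm x^2}p_i$ can be prescribed arbitrarily through $p_i$. Fix $x$ and $p_1$ with $v=Z_1(x)\ne0$. Let $\Gamma$ be the $n\times2n$ matrix with columns $\ad_{Z_1}^jZ_2(x)$, $0\le j<2n$. It depends linearly on the $2n$-jet at $x$ of the potential of $Z_2$.

Add to that jet a homogeneous polynomial $g$ of degree $j+1$ centered at $x$. The columns of index less than $j$ do not change, and column $j$ changes by $\nabla(\partial_v^jg)$. This vector is arbitrary, since $\partial_v^j$ maps the homogeneous polynomials of degree $j+1$ onto the linear forms. By triangularity, the affine map $p_2\mapsto\Gamma$ is onto.

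The $n\times2n$ matrices of rank less than $n$ form finitely many submanifolds of codimension at least $n+1$. Hence the triples $(x,p_1,p_2)$ with $Z_1(x)\ne0$ at which the brackets fail to span lie in finitely many submanifolds of codimension at least $n+1$. By symmetry, the same holds where $Z_2(x)\ne0$. The set where $Z_1(x)=Z_2(x)=0$ is a submanifold of codimension $2n\ge n+1$. All these submanifolds have smaller dimension than the space of pairs $(p_1,p_2)$, so their projections to that space are null.
\end{proof}

Small perturbations of this form preserve Assumption~\ref{as:h}. For quadratic constraints there is an explicit test.

\begin{proposition}[Quadratic constraints]\label{pr:quad}
Let all $h_i$ have degree at most two. Suppose that, after a rigid change of coordinates, $\nabla h_1=\operatorname{diag}(a_1,\dots,a_n)x$ and $\nabla h_2=Sx+v$. Assume that the $a_i$ are distinct and nonzero, and that all $v_i$ are nonzero. Assume also that either $S=0$, or $a_i+a_j\ne a_l$ for all $i,j,l$. Then Assumption~\ref{as:lie}(b) holds. In particular, it holds for almost every quadratic $h$.
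\end{proposition}

\begin{proof}
The Laplacians are constant. The field $X_2$ is a combination of the constant fields $e_i$ and, if $S\ne0$, of the linear fields $x_je_l$. These are eigenvectors of $\ad_{X_1}$, with eigenvalues $-a_i$ and $a_j-a_l$, respectively. By hypothesis, $-a_i$ differs from $0$ and from all the other eigenvalues that occur. Let $P$ be a polynomial that equals $1$ at $-a_i$ and vanishes at $0$ and at those other eigenvalues. Then $P(\ad_{X_1})X_2=v_ie_i$ is a combination of brackets of length at least two. So these brackets span $\R^n$ at every point.

Finally, the eigenvalue conditions hold for almost every Hessian of $h_1$. Given $h_1$ and $S$, the condition on $v$ holds for almost every linear term of $h_2$.
\end{proof}

\end{document}
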